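\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\lip}{lip}

\title{Sharp Optimality Deviations in Nonlinear Optimal Control\\ under Small Model Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

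\begin{document}
\maketitle

\begin{abstract}
A feedback that is optimal for a surrogate model incurs a different cost on a plant whose dynamics differ from the model by at most $c_1\|x\|+c_2\|u\|$. Lin, Duan, Li, Bai and Sun recently bounded this performance deviation from above. This paper determines its worst-case value up to a factor $1+O(c^2)$, where $c=c_1+c_2$, by one integral along an explicit differential equation. The result requires a $\cC^2$ nominal value function and a Lipschitz nominal feedback near the nominal trajectory and the origin. The earlier bound can exceed the true value by an arbitrarily large factor.

Three further results concern control-affine surrogates with unconstrained, quadratically penalized inputs and a stabilizable linearization. First, the required regularity is automatic at almost every initial state of finite cost whose optimal trajectories avoid the boundary of the state space. Second, at such regular states the deviations of the performance, the optimal value and the controller fill, to first order, an explicit tetrahedron. Third, a fixed bound on the derivatives of order $s\geq2$ of the mismatch reduces the loss against the true optimum to $O(c^{2-2/s})$. This exponent is sharp at every nonzero regular state when $c_2=O(c_1)$.
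\end{abstract}

\noindent\textbf{Key words.} Nonlinear optimal control, model mismatch, optimality deviation, worst-case analysis, regularity of value functions.

\smallskip
\noindent\textbf{MSC codes.} 49L20, 49K40, 93C10, 93D09

\section{Introduction}
An optimal controller is computed from a model and then used on a plant that the model describes only approximately. Lyapunov theory shows that exponential stability survives a small vanishing perturbation \cite{khalil}, and it yields upper estimates of the resulting cost. Such estimates leave open the question studied here: \textbf{how large is the loss of optimality in the worst case, for a given nonlinear model, initial state and error budget?}

The closest work is that of Lin, Duan, Li, Bai and Sun \cite{lin}. They consider a running cost $l\geq\alpha_1\|x\|^2+\alpha_2\|u\|^2$ and a model error $\|r\|\leq c_1\|x\|+c_2\|u\|$. Let $V_0^*$ be the nominal optimal value and $V$ the cost of the nominal optimal feedback on the plant. Their main result \cite[Theorem~4.1]{lin} is
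\begin{equation}\label{eq:old}
|V-V_0^*|\leq\Delta V_{\max}=\tfrac12C_{12}^2\mathcal I+\tfrac12C_{12}\sqrt{\mathcal I}\sqrt{C_{12}^2\mathcal I+4V_0^*},
\qquad \mathcal I=\int_0^\infty\|\nabla V_0^*\|^2\dt,
\end{equation}
with $C_{12}=\max_i c_i\sqrt{2/\alpha_i}$. The integral $\mathcal I$ is taken along the worst-case trajectory, which is defined through a differentiable solution of a Hamilton--Jacobi--Isaacs (HJI) equation. The nominal and actual optimal value functions are assumed to be $\cC^2$ on the whole state space, and no matching lower bound is given. In discrete time, Liu, Shi and De Schutter \cite{liu} and Moldenhauer et al.\ \cite{moldenhauer} obtain suboptimality bounds under related mismatch conditions. Those of \cite{moldenhauer} need no smoothness and are uniform in the horizon. They too are upper estimates, expressed through global constants of the problem.

A second line of work computes first-order sensitivities. Bartl, Neufeld and Park \cite{bartl} expand the value of a robust stochastic optimization problem to first order, with a quadratic remainder. Cangelosi and Heinkenschloss \cite{ch1,ch2} maximize the linearized error of a finite-horizon quantity of interest under pointwise bounds on the model error. The leading term $W$ below has the same dual-norm form, and we do not claim this form as new. For the discrete-time linear quadratic regulator (LQR) with linear errors, Mania, Tu and Recht \cite{mania} show that the loss against the true optimum is quadratic in the error.

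This paper replaces \eqref{eq:old} by upper and lower bounds that agree through second order in $c=c_1+c_2$. Its contributions are the following. The last three concern control-affine surrogates with unconstrained, quadratically penalized inputs and a stabilizable linearization.
\begin{itemize}
\item \textbf{Sharp performance deviation:} Suppose that $V_0^*$ is $\cC^2$ and the nominal feedback is Lipschitz near the nominal trajectory and the origin. We call such an initial state regular. For small $c$, Theorem~\ref{thm:main} gives
\[
\Delta_\pm\leq\sup_r\,\pm(V-V_0^*)\leq(1+Kc^2)\,\Delta_\pm,
\]
where $\Delta_\pm=O(c)$ is an integral along one explicit ordinary differential equation. The remaining uncertainty is $O(c^3)$, and no HJI equation is solved. The theorem also has a nonasymptotic form, whose constants are explicit for LQR.
\item \textbf{Joint range of the deviations:} At every nonzero regular state, Theorem~\ref{thm:range} determines to first order which deviations of the performance, the optimal value and the controller can occur together. This sharpens the controller bound of \cite[Theorem~4.4]{lin}.
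\item \textbf{Effect of smoothness:} At the same states, a fixed bound on the derivatives of order $s\geq2$ of the error makes the loss against the true optimum $O(c^{2-2/s})$. The exponent is sharp when $c_2=O(c_1)$ (Theorem~\ref{thm:smooth}).
\item \textbf{Automatic regularity:} Almost every state of finite cost whose optimal trajectories avoid the boundary of the state space is regular (Theorem~\ref{thm:generic}). At these states all the results hold with no smoothness assumption on any value function.
\end{itemize}

\textit{Outline.} Section~\ref{sec:problem} states the problem, and Section~\ref{sec:stability} collects the stability estimates. Section~\ref{sec:optimality} proves the four results. Section~\ref{sec:lqr} specializes to LQR, and Section~\ref{sec:end} concludes.

\textit{Notations.} We use Euclidean norms and the norms they induce, and we put $a_+=\max\{a,0\}$. The symbol $\nabla^j$ denotes the derivative of order $j$. The local Lipschitz constant of $\Phi$ at $y$ is
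\[
\lip\Phi(y)=\limsup_{z,z'\to y,\ z\neq z'}\frac{|\Phi(z)-\Phi(z')|}{\|z-z'\|}.
\]
The letter $K$ denotes a positive constant that may change from line to line. It may depend on the nominal problem, the initial state and the region considered, but not on $c_1$, $c_2$ or $r$. The same applies to $O(\cdot)$ and to the threshold in the phrase ``for small $c$''. Time integrals without limits are over $[0,\infty)$.

\section{Problem formulation}\label{sec:problem}
Let $\X\subset\R^n$ be compact and let $\U\subseteq\R^m$, each with the origin in its interior. The plant and the cost are
\begin{equation}\label{eq:plant}
\dot y=\hat f(y,u)+r(y,u),\quad y(0)=x,\qquad J=\int l(y,u)\dt,
\end{equation}
where $\hat f$ is the surrogate model. Given $c_1>0$ and $c_2\geq0$, the error $r$ ranges over
\[
\cR=\{r:\R^n\times\R^m\to\R^n\text{ locally Lipschitz}:\ \|r\|\leq\rho\},\qquad \rho(y,u)=c_1\|y\|+c_2\|u\|.
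\]
A \emph{process} from $x$ is a measurable $\U$-valued input together with a locally absolutely continuous solution $y:[0,\infty)\to\X$ of \eqref{eq:plant}. The infimum of $J$ over these processes is the actual optimal value $V^*(x)$. For $r=0$ it is the nominal optimal value $V_0^*(x)$.

\begin{assumption}\label{as:data}
The functions $\hat f$ and $l$ are $\cC^2$ on $\R^n\times\R^m$ and vanish at $(0,0)$. For some $\alpha_1,\alpha_2>0$, we have $l(y,u)\geq\alpha_1\|y\|^2+\alpha_2\|u\|^2$ on $\X\times\U$.
\end{assumption}

\begin{assumption}\label{as:local}
The function $V_0^*$ is $\cC^2$ on an open set $\Omega$ with $0\in\Omega\subset\X$. With $p=\nabla V_0^*$, there is a locally Lipschitz feedback $u_0^*:\Omega\to\U$ such that
\begin{equation}\label{eq:hjb}
\cA(y,u):=l(y,u)+p(y)^\top\hat f(y,u)\geq0=\cA(y,u_0^*(y)),\qquad (y,u)\in\Omega\times\U.
\end{equation}
\end{assumption}

Condition \eqref{eq:hjb} is the Hamilton--Jacobi--Bellman equation on $\Omega$. We write $F$, $l_0$ and $\rho_0$ for the functions $\hat f$, $l$ and $\rho$ evaluated at $(y,u_0^*(y))$. We also put
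\[
\nu=p/\|p\|,\quad \nu(0)=0,\qquad \omega=\rho_0\|p\|.
\]
Lemma~\ref{lem:basic} will show that $p$ vanishes only at the origin.

A state $x\in\Omega$ is \emph{regular} if the solution $\bar y$ of $\dot y=F(y)$, $y(0)=x$, stays in a compact subset of $\Omega$. Let $V(x)$ be the cost of \eqref{eq:plant} under $u=u_0^*(y)$. Our main objects are the worst-case deviations
\[
E_\pm(x)=\sup_{r\in\cR}\ \pm\bigl(V(x)-V_0^*(x)\bigr).
\]
Their maximum is the smallest bound on $|V(x)-V_0^*(x)|$ that is valid throughout $\cR$.

\begin{remark}[Comparison of hypotheses]
In contrast with \cite{lin}, nothing is assumed about $V^*$, about the existence of an actual optimal controller, or about the HJI equation. Moreover, $V_0^*$ may be nonsmooth outside $\Omega$. We do ask that $u_0^*$ be locally Lipschitz, where \cite{lin} asks that it be the unique minimizer, and we work in the interior of $\X$. Remark~\ref{rem:continuous} treats a feedback that is merely continuous.
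\end{remark}

The next assumption is used only from Section~\ref{sec:controller} on. It restricts the surrogate, while the plant may still be nonaffine in $u$.

\begin{assumption}\label{as:affine}
We have $\U=\R^m$, $\hat f(y,u)=f_0(y)+g_0(y)u$ and $l(y,u)=q(y)+\frac12u^\top Ru$ with $R\succ0$. The pair $(\nabla f_0(0),g_0(0))$ is stabilizable.
\end{assumption}

\section{Robustness of stability}\label{sec:stability}
We begin with the growth and contraction properties of the nominal closed loop.

\begin{lemma}\label{lem:basic}
Let Assumptions~\ref{as:data} and \ref{as:local} hold. The maps $p$, $u_0^*$ and $F$ vanish at the origin. On each compact subset of $\Omega$,
\[
\|p(y)\|\geq\|y\|/K,\qquad \|y\|^2/K\leq V_0^*(y)\leq K\|y\|^2,
\]
and $\rho_0$ and $\rho_0\nu$ are $Kc$-Lipschitz. Moreover, $P=\nabla^2V_0^*(0)\succ0$. There is an open sublevel set $\B\ni0$ of $y^\top Py$, with closure in $\Omega$, such that
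\begin{equation}\label{eq:contract}
(y-z)^\top P\bigl(F(y)-F(z)\bigr)\leq-\tfrac12\alpha_1\|y-z\|^2,\qquad y,z\in\B.
\end{equation}
\end{lemma}
\begin{proof}
Since $V_0^*\geq0=V_0^*(0)$, we have $p(0)=0$. Then \eqref{eq:hjb} gives $l_0(0)=0$, so $u_0^*(0)=0$ and $F(0)=0$. These three maps are Lipschitz on compact sets, and therefore
\begin{equation}\label{eq:decrease}
\alpha_1\|y\|^2\leq l_0(y)=-p(y)^\top F(y)\leq K\|p(y)\|\|y\|.
\end{equation}
This is the lower bound on $\|p\|$. It shows that $P\succeq0$ is invertible. It also shows that $V_0^*$ has no zero in $\Omega\setminus\{0\}$, because a zero would be a critical point. The bounds on $V_0^*$ follow.

The function $\rho_0$ is clearly $Kc$-Lipschitz. The same holds for $\rho_0\nu$, since $\|\nu(y)-\nu(z)\|\leq2\|p(y)-p(z)\|/\|p(z)\|$ and $\rho_0(z)\leq Kc\|p(z)\|$ for $z\neq0$.

Near the origin, $u_0^*(y)$ is interior to $\U$ and solves $\partial_u\cA(y,u)=0$. The map $\partial_u\cA$ is $\cC^1$, and $\partial_u^2\cA(0,0)=\partial_u^2l(0,0)\succ0$. By the implicit function theorem, $u_0^*$ and $F$ are $\cC^1$ near the origin. Letting $y\to0$ along rays in \eqref{eq:decrease} gives $e^\top P\nabla F(0)e\leq-\alpha_1\|e\|^2$ for all $e$. Continuity of $\nabla F$ now yields \eqref{eq:contract}.
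\end{proof}

A \emph{trapping region} is an open set $\T\ni0$, with compact closure in $\Omega$, that no solution of $\|\dot y-F(y)\|\leq\rho_0(y)$ can leave. For such a region we put
\[
\sigma=\sup_{y\in\T\setminus\{0\}}\omega(y)/l_0(y).
\]
The standard Lyapunov argument then takes the following form.

\begin{proposition}\label{prop:stable}
Let Assumptions~\ref{as:data} and \ref{as:local} hold, and let $\T$ be a trapping region with $\sigma<1$. For all $r\in\cR$ and $x\in\T$, the closed-loop trajectory satisfies $\|y(t)\|\leq Ke^{-(1-\sigma)t/K}\|x\|$, and
\begin{equation}\label{eq:identity}
V(x)-V_0^*(x)=\int p(y)^\top r(y,u_0^*(y))\dt,\qquad
|V(x)-V_0^*(x)|\leq\int\omega(y)\dt\leq\frac{\sigma V_0^*(x)}{1-\sigma}.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:hjb}, $\ddt V_0^*(y)=-l_0+p^\top r\leq-(1-\sigma)l_0$. Lemma~\ref{lem:basic} gives the exponential decay. Integration gives the identity and the bound $\int l_0\dt\leq V_0^*(x)/(1-\sigma)$. It remains to use $|p^\top r|\leq\omega\leq\sigma l_0$.
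\end{proof}

\begin{remark}[Relation to the earlier criterion]\label{rem:apriori}
Suppose that $\|p\|\leq L\|y\|$ and $c_1L+c_2^2L^2/(4\alpha_2)<\alpha_1$, as in \cite[Theorem~3.2]{lin}. Then $l_0-\omega\geq\mu\|y\|^2$, where $\mu>0$ is the constant of \cite[Proposition~4.2]{lin}. That proposition turns \eqref{eq:old} into the a priori bound $eV_0^*$, where $e>0$ solves $e^2=k(1+e)$ with $k=C_{12}^2L^2/\mu$. Since $\rho_0^2\leq C_{12}^2l_0$, we have $\omega^2\leq kl_0(l_0-\omega)$, which means $\omega/(l_0-\omega)\leq e$. Hence $\sigma<1$ and $\sigma/(1-\sigma)\leq e$. So \eqref{eq:identity} is at least as strong as that a priori bound, for all budgets allowed by the earlier criterion.
\end{remark}

For small $c$, every regular state lies in a trapping region on which trajectories approach each other exponentially.

\begin{lemma}\label{lem:tube}
Let Assumptions~\ref{as:data} and \ref{as:local} hold, and let $x$ be regular. There are $\varepsilon>0$ and an open set $\T\supset\{0,x\}$, with compact closure in $\Omega$, that have the following properties.
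\begin{itemize}
\item[(i)] Every solution of $\|\dot y-F(y)\|\leq\varepsilon\|y\|$ that starts in $\T$ stays in $\T$ and satisfies $\|y(t)\|\leq Ke^{-t/K}\|y(0)\|$.
\item[(ii)] If $G(0)=0$ and $G-F$ is $\varepsilon$-Lipschitz on $\T$, then the flow $Z_t$ of $G$ satisfies $\|Z_t(y)-Z_t(z)\|\leq Ke^{-t/K}\|y-z\|$ for $y,z\in\T$, with $K$ independent of $G$.
\end{itemize}
For small $c$, the set $\T$ is a trapping region with $\sigma\leq1/2$.
\end{lemma}
\begin{proof}
Take $\varepsilon\leq\alpha_1/(4\|P\|)$. By \eqref{eq:contract}, $\B$ is invariant under the inequality in (i), and both exponential estimates hold in $\B$.

Along $\bar y$ we have $\ddt V_0^*\leq-V_0^*/K$, so $\bar y(T)\in\B$ for some $T$. We use Gronwall's inequality and decrease $\varepsilon$ if necessary. This gives an open ball $\B'\ni x$ such that all solutions from $\B'$ stay in a fixed compact subset of $\Omega$ during $[0,T]$ and lie in $\B$ at time $T$.

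Let $\T$ be the set of points visited by solutions from $\B\cup\B'$. By concatenation, $\T$ is invariant and every solution from $\T$ lies in $\B$ from time $T$ on. Each solution satisfies $\dot y=F(y)+\varepsilon\|y\|w(t)$ for a measurable $w$ with $\|w\|\leq1$. The solution maps of this equation are local homeomorphisms, so $\T$ is open.

Gronwall's inequality on $[0,T]$, followed by the estimates in $\B$, proves (i) and (ii). The last assertion follows from $\rho_0\leq Kc\|y\|$ and $\omega\leq Kc\,l_0$ on $\overline\T$.
\end{proof}

\section{Robustness of optimality}\label{sec:optimality}
We first treat the performance of a general surrogate. We then turn to control-affine surrogates, for which the actual optimum and its controller can be analyzed as well.

\subsection{Sharp deviation of performance}
By \eqref{eq:identity}, the error with the largest instantaneous effect is the one aligned with $\pm\nu$. This suggests the quantities
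\begin{equation}\label{eq:delta}
\Delta_\pm(x)=\int\omega(z_\pm)\dt,\qquad \dot z_\pm=F(z_\pm)\pm\rho_0(z_\pm)\nu(z_\pm),\quad z_\pm(0)=x.
\end{equation}
Their counterpart along the nominal trajectory is
\begin{equation}\label{eq:W}
W(x)=\int\omega(\bar y)\dt=\int\|\nabla V_0^*(\bar y)\|\bigl(c_1\|\bar y\|+c_2\|u_0^*(\bar y)\|\bigr)\dt.
\end{equation}
The aligned error need not be the worst one, because an error can give up some immediate effect in order to steer the state into a more sensitive region. We will show that the loss from misalignment is quadratic in its size, while the gain from steering is linear with a small coefficient. The first lemma below controls the gain.

\begin{lemma}\label{lem:transport}
Let $\T\ni0$ be open. Let $G$ be a Lipschitz vector field on $\T$ with $G(0)=0$, whose flow $Z_t$ stays in $\T$ and tends to zero exponentially. Let $\phi=\phi_1^\top\phi_2$, where each $\phi_i$ is $L_i$-Lipschitz on $\T$ and vanishes at the origin. Put $\Phi(y)=\int\phi(Z_t(y))\dt$.
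\begin{itemize}
\item[(i)] Suppose that $\lip\Phi$ is finite on $\T$. Every locally absolutely continuous, square integrable curve $y:[0,\infty)\to\T$ that tends to zero satisfies
\begin{equation}\label{eq:transport}
\Bigl|\int\phi(y)\dt-\Phi(y(0))\Bigr|\leq\int\lip\Phi(y)\,\|\dot y-G(y)\|\dt.
\end{equation}
\item[(ii)] If $\T$ and $G$ are as in Lemma~\ref{lem:tube}(ii), then $\lip\Phi(y)\leq KL_1L_2\|y\|$ on $\T$.
\end{itemize}
\end{lemma}
\begin{proof}
In (i), $\Phi$ is locally Lipschitz, so $\Phi\circ y$ is locally absolutely continuous. At almost every $t$, as $\tau\downarrow0$,
\begin{align*}
\Phi(Z_\tau(y(t)))&=\Phi(y(t))-\tau\phi(y(t))+o(\tau),\\
y(t+\tau)-Z_\tau(y(t))&=\tau\bigl(\dot y(t)-G(y(t))\bigr)+o(\tau).
\end{align*}
Hence $|\ddt\Phi(y)+\phi(y)|\leq\lip\Phi(y)\|\dot y-G(y)\|$. Integrating and using $\Phi(0)=0$ gives \eqref{eq:transport}.

For (ii), note that $|\phi(y)-\phi(z)|\leq L_1L_2(\|y\|+\|z\|)\|y-z\|$. By Lemma~\ref{lem:tube}, $\Phi$ satisfies the same inequality with an additional factor $K$.
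\end{proof}

The second lemma lets us realize lower bounds by smooth errors.

\begin{lemma}\label{lem:mollify}
Every continuous, compactly supported map $r^\circ$ with $\|r^\circ\|\leq\rho$ is a uniform limit of $\cC^\infty$ elements of $\cR$.
\end{lemma}
\begin{proof}
The map $(1-\delta/\|r^\circ\|)_+r^\circ$, taken to be zero where $r^\circ=0$, is uniformly continuous and within $\delta$ of $r^\circ$. Its norm is at most $(\rho-\delta)_+$. Since $\rho$ is $c$-Lipschitz, its mollifications of radius at most $\delta/c$ have norm at most $\rho$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data} and \ref{as:local} hold.
\begin{itemize}
\item[(i)] Let $\T$ be a trapping region with $\sigma<1$, and put
\[
\theta_\pm=\sup_{y\in\T\setminus\{0\}}\frac{\lip\Delta_\pm(y)}{\|\nabla V_0^*(y)\|}\in[0,\infty].
\]
On $\T\setminus\{0\}$,
\begin{equation}\label{eq:main1}
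\Delta_\pm\leq E_\pm\leq\min\Bigl\{\frac{\sigma V_0^*}{1-\sigma},\ \Delta_\pm+\frac{\theta_\pm^2}{2}\,\frac{\sigma V_0^*}{1-\sigma}\Bigr\}.
\end{equation}
If $2\theta_\pm^2\leq1$, then also
\begin{equation}\label{eq:main2}
E_\pm\leq\frac{2\Delta_\pm}{1+\sqrt{1-2\theta_\pm^2}}\leq(1+2\theta_\pm^2)\Delta_\pm.
\end{equation}
The deviation $\pm\Delta_\pm$ is attained by an error in $\cR$ and approached by $\cC^\infty$ errors in $\cR$.
\item[(ii)] If $x$ is regular, then for small $c$,
\begin{equation}\label{eq:main3}
\Delta_\pm(x)\leq E_\pm(x)\leq(1+Kc^2)\Delta_\pm(x),\qquad|\Delta_\pm(x)-W(x)|\leq Kc^2.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $\overline\T$ and compactly supported in $\Omega$. Define
\[
r_\pm(y,u)=\pm\chi(y)\bigl(\rho_0(y)-c\|u-u_0^*(y)\|\bigr)_+\nu(y),
\]
extended by zero outside $\Omega$. The triangle inequality gives $\|r_\pm\|\leq\rho$. The coefficient of $\nu$ is Lipschitz and at most $\rho_0$ in absolute value. So the argument used for $\rho_0\nu$ in Lemma~\ref{lem:basic} shows that $r_\pm$ is Lipschitz, and $r_\pm\in\cR$. Its closed-loop trajectory is $z_\pm$, and \eqref{eq:identity} gives $V-V_0^*=\pm\Delta_\pm$.

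The support of $r_\pm$ is compact, so Lemma~\ref{lem:mollify} provides smooth approximations in $\cR$. Their closed-loop trajectories converge to $z_\pm$ on bounded intervals by Gronwall's inequality. They also obey the exponential bound of Proposition~\ref{prop:stable}. Their costs therefore converge by dominated convergence.

\emph{Upper bound.} The first entry of the minimum in \eqref{eq:main1} comes from \eqref{eq:identity}. For the other bounds, fix a sign and assume $\theta=\theta_\pm<\infty$. Let $y$ be the closed-loop trajectory from $x\neq0$ under some $r\in\cR$. It never reaches the origin, so we can write
\[
r(y,u_0^*(y))=\pm\rho_0(y)w(t),\qquad \|w\|\leq1,\qquad e(t)=\|w(t)-\nu(y(t))\|.
\]
Since $\nu^\top w=\frac12(1+\|w\|^2-e^2)\leq1-\frac12e^2$, the identity in \eqref{eq:identity} gives
\begin{equation}\label{eq:loss}
\pm(V-V_0^*)(x)\leq\int\omega(y)\bigl(1-\tfrac12e^2\bigr)\dt.
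\end{equation}
Next apply \eqref{eq:transport} with $G=F\pm\rho_0\nu$ and $\phi=\omega$, so that $\Phi=\Delta_\pm$. Here $\|\dot y-G(y)\|=\rho_0e$ and $\lip\Phi\leq\theta\|p\|$. The latter bound extends to the origin, since $\Delta_\pm$ is continuous there by \eqref{eq:identity}. We obtain
\begin{equation}\label{eq:gain}
0\leq\Delta_\pm(x)+\int\omega(y)(\theta e-1)\dt.
\end{equation}
Add $\lambda\geq0$ times \eqref{eq:gain} to \eqref{eq:loss}, and use $\lambda\theta e-\frac12e^2\leq\frac12\lambda^2\theta^2$. This yields
\[
\pm(V-V_0^*)(x)\leq\lambda\Delta_\pm(x)+\bigl(1-\lambda+\tfrac12\lambda^2\theta^2\bigr)\int\omega(y)\dt.
\]
The choice $\lambda=1$, together with \eqref{eq:identity}, proves \eqref{eq:main1}. If $2\theta^2\leq1$, the choice $\lambda=2/(1+\sqrt{1-2\theta^2})$ makes the coefficient of the integral vanish. This $\lambda$ is at most $2$, so $\lambda=1+\frac12\lambda^2\theta^2\leq1+2\theta^2$. This proves \eqref{eq:main2}.

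\emph{Small errors.} Take $\T$ from Lemma~\ref{lem:tube}. For small $c$, the map $\rho_0\nu$ is $\varepsilon$-Lipschitz on $\T$. Lemma~\ref{lem:transport}(ii), applied to $\omega=\rho_0\|p\|$, gives
\begin{equation}\label{eq:lipW}
\lip\Delta_\pm(y)+\lip W(y)\leq Kc\|y\|,\qquad y\in\T.
\end{equation}
Since $\|p\|\geq\|y\|/K$, we get $\theta_\pm\leq Kc$, and part (i) gives the first claim in \eqref{eq:main3}. Finally, \eqref{eq:transport} with $G=F$ and $y=z_\pm$ gives $|\Delta_\pm-W|\leq Kc\int\|z_\pm\|\rho_0(z_\pm)\dt\leq Kc^2$.
\end{proof}

To compare with \eqref{eq:old}, let $\mathcal I_0=\int\|p(\bar y)\|^2\dt$. Lemma~\ref{lem:transport} with $\phi=\|p\|^2$ shows that $\mathcal I=\mathcal I_0+O(c)$ along every solution of $\|\dot y-F(y)\|\leq\rho_0(y)$ from a regular state. Hence
\begin{equation}\label{eq:compare}
\Delta V_{\max}=C_{12}\sqrt{V_0^*\mathcal I_0}+O(c^2),\qquad E_\pm=W+O(c^2).
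\end{equation}
The Cauchy--Schwarz inequality gives $W\leq C_{12}\sqrt{V_0^*\mathcal I_0}$. Equality requires that $\rho_0^2=C_{12}^2l_0$ and that $\rho_0/\|p\|$ be constant along the entire nominal trajectory. In every other case \eqref{eq:old} has too large a leading coefficient. Section~\ref{sec:lqr} shows that the ratio is unbounded.

\begin{remark}[Computation]
Once the nominal solution is known, $\Delta_\pm(x)$ costs one simulation of \eqref{eq:delta}. The function $V_0^*+\Delta_+$ is the first iterate of the policy iteration in \cite[Section~6]{lin} when it is started from $V_0^*$. Theorem~\ref{thm:main} shows that this single step is accurate to $O(c^3)$. This is in the spirit of the interpretation of policy iteration as Newton's method \cite{puterman}.
\end{remark}

\begin{remark}[Continuous feedback]\label{rem:continuous}
Suppose that $u_0^*$ is only continuous, that a fixed $\T\ni x$ is trapping for small $c$, and that $\bar y$ is the unique nominal closed-loop solution. Let the supremum defining $E_\pm$ run over all closed-loop solutions as well. Then we still have $E_\pm(x)=W(x)+o(c)$.

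Indeed, $u_0^*$ remains $\cC^1$ near the origin, so the growth bounds of Lemma~\ref{lem:basic} and Proposition~\ref{prop:stable} persist. By the Arzel\`a--Ascoli theorem, all closed-loop trajectories converge to $\bar y$ as $c\to0$, under a common exponential bound. Thus $\int\omega(y)\dt=W+o(c)$ uniformly in $r$, which gives the upper bound. A smooth error in $\cR$ within $c^2$ of $r_\pm$ gives $\pm(V-V_0^*)\geq\int\omega(y)\dt-Kc^2$, which is the lower bound.
\end{remark}

\subsection{Joint deviation of value and controller}\label{sec:controller}
We now compare the nominal feedback with the actual optimum. A compactness property will keep nearly optimal processes inside the region where $V_0^*$ is smooth.

\begin{lemma}\label{lem:compact}
Let Assumptions~\ref{as:data} and \ref{as:affine} hold, and let $c\leq1$. Every trajectory of finite cost tends to zero. Let $(y_k,u_k)$ be processes for errors $r_k$ whose budgets $c$ tend to zero, with $r_k=0$ allowed. Suppose that $y_k(0)\to x$ and that their costs satisfy $\limsup J_k\leq V_0^*(x)<\infty$. Then a subsequence of $y_k$ converges, uniformly on $[0,\infty)$, to a nominal optimal trajectory from $x$. In particular, such a trajectory exists whenever $V_0^*(x)<\infty$.
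\end{lemma}
\begin{proof}
In $\X$ we have $\|\dot y\|\leq K(\|y\|+\|u\|)$, so $|\ddt\|y\|^2|\leq Kl$. Finite cost implies $\liminf_{t\to\infty}\|y(t)\|=0$, and hence
\begin{equation}\label{eq:tail}
\|y(T)\|^2\leq K\int_T^\infty l(y,u)\dt\qquad\text{for all }T\geq0.
\end{equation}
This proves the first assertion.

The functions $y_k$, $\dot y_k$ and $u_k$ are bounded in $L^2$. Along a subsequence, $y_k\to y$ locally uniformly and $u_k\rightharpoonup u$ weakly in $L^2$. Also $r_k(y_k,u_k)\to0$ in $L^2$. Since the surrogate is affine in $u$, the pair $(y,u)$ is a nominal process. It is optimal by weak lower semicontinuity of the cost. Lower semicontinuity on $[0,T]$ further gives
\[
\limsup_k\int_T^\infty l(y_k,u_k)\dt\leq V_0^*(x)-\int_0^Tl(y,u)\dt=\int_T^\infty l(y,u)\dt.
\]
The right-hand side tends to zero as $T\to\infty$. By \eqref{eq:tail}, the convergence is uniform on $[0,\infty)$.
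\end{proof}

In the rest of this subsection and in the next, Assumptions~\ref{as:data}, \ref{as:local} and \ref{as:affine} hold. We fix a regular state $x\neq0$, take $\T$ from Lemma~\ref{lem:tube}, and omit the argument $x$ from $V$, $V^*$, $V_0^*$ and $W$. The feedback $u_0^*=-R^{-1}g_0^\top p$ is now $\cC^1$, and $\cA(y,u)=\frac12v^\top Rv$ with $v=u-u_0^*(y)$. Differentiating $V_0^*$ along a process of finite cost in $\T$ gives
\begin{equation}\label{eq:pd}
J=V_0^*+D+\int p(y)^\top r(y,u)\dt,\qquad D=\int\cA(y,u)\dt=\frac12\int v^\top Rv\dt.
\end{equation}
This is the usual completion of squares, also used in \cite{lin}.

Call a process from $x$ \emph{localized} if it stays in $\T$ and has cost at most $V_0^*+1$. For small $c$, every process with $J\leq V^*+c^2$ is localized. To see this, note that $V_0^*(y(t))+\int_0^tl$ is constant along a nominal optimal process. This forces $\cA=0$ as long as $y\in\Omega$, so $\bar y$ is the only nominal optimal trajectory from $x$. It has positive distance from the complement of $\T$. Since $V^*\leq V\leq V_0^*+Kc$, a sequence of counterexamples with $c\to0$ would contradict Lemma~\ref{lem:compact}.

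The infimum $V^*$ need not be attained. We therefore define a \emph{controller deviation} $D^*$ to be any limit point of $D$ along a minimizing sequence for $V^*$. If an actual optimal controller $u^*$ exists, one such value is
\[
D^*=\frac12\int(u^*-u_0^*)^\top R(u^*-u_0^*)\dt,
\]
taken along the actual optimal trajectory. This is half the quantity bounded in \cite[Theorem~4.4]{lin}. All statements below hold for every choice of $D^*$.

\begin{theorem}\label{thm:range}
Let Assumptions~\ref{as:data}, \ref{as:local} and \ref{as:affine} hold, and let $x\neq0$ be regular. Consider the tetrahedron
\[
\Sigma=\{a\in\R^3:\ -1\leq a_2-a_3\leq a_2\leq a_1\leq1\}.
\]
\begin{itemize}
\item[(i)] For small $c$ and all $r\in\cR$, the triple $(V-V_0^*,\,V^*-V_0^*,\,D^*)$ is within $Kc^{3/2}$ of $W\Sigma$. Moreover,
\begin{equation}\label{eq:range}
|V^*-V_0^*|\leq W+Kc^2,\qquad(V-V^*)+D^*\leq2W+Kc^{3/2}.
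\end{equation}
\item[(ii)] Let $a$ be an interior point of $\Sigma$. For small $c$, there is a $\cC^\infty$ error $r\in\cR$ whose triple is within $Kc^{3/2}$ of $Wa$. Here the constants also depend on $a$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) A localized process satisfies $\int\|y\|^2\dt\leq K$ and $\int\|v\|^2\dt\leq KD$. It also satisfies
\[
\|\dot y-F(y)\|\leq K(\|v\|+c\|y\|),\qquad|\rho(y,u)-\rho_0(y)|\leq c\|v\|.
\]
By \eqref{eq:transport}, \eqref{eq:lipW} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:budget}
\Bigl|\int\omega(y)\dt-W\Bigr|+\int\|p(y)\|\,|\rho(y,u)-\rho_0(y)|\dt\leq K(c\sqrt D+c^2).
\end{equation}
Inserting this into \eqref{eq:pd} gives
\begin{equation}\label{eq:master}
J-V_0^*-D\geq-W-K(c\sqrt D+c^2).
\end{equation}
Minimizing over $D\geq0$ yields $V^*-V_0^*\geq-W-Kc^2$. Theorem~\ref{thm:main} gives $V^*\leq V\leq V_0^*+W+Kc^2$, so the first bound in \eqref{eq:range} holds.

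If $J\leq V^*+c^2$, then \eqref{eq:master} and $W\leq Kc$ imply $D\leq Kc$. Passing to the limit along a minimizing sequence, we obtain
\[
-W-Kc^{3/2}\leq V^*-V_0^*-D^*\leq V^*-V_0^*\leq V-V_0^*\leq W+Kc^2.
\]
This proves the second bound in \eqref{eq:range}. Truncating the three middle terms to $[-W,W]$ preserves their order and produces the required point of $W\Sigma$.

(ii) We construct an error that acts in one way on the nominal input and in another way on inputs at a prescribed distance from it. Let $\psi:[0,\infty)\to[-1,1]$ be affine on $[0,a_3]$ and on $[a_3,a_3+2]$, with
\[
\psi(0)=a_1,\qquad\psi(a_3)=a_2-a_3,\qquad\psi=0\ \text{ on }[a_3+2,\infty).
\]
Comparing slopes gives
\begin{equation}\label{eq:psi}
\xi+\psi(\xi)\geq a_2+\kappa|\xi-a_3|\quad(\xi\geq0),\qquad\kappa=\min\Bigl\{\frac{a_1-a_2}{a_3},\frac12\Bigr\}>0.
\end{equation}
With the cutoff $\chi$ from the proof of Theorem~\ref{thm:main}, define
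\[
r^\circ(y,u)=\chi(y)\rho(y,u)\,\psi\Bigl(\frac{\cA(y,u)}{\omega(y)}\Bigr)\nu(y)
\]
for $y\in\Omega\setminus\{0\}$, and $r^\circ=0$ otherwise. This map has compact support and satisfies $\|r^\circ\|\leq\rho$. It vanishes near each point $(0,u)$ with $u\neq0$, so it is continuous. By Lemma~\ref{lem:mollify}, there is a smooth $r\in\cR$ with $\|r-r^\circ\|\leq c^3$.

Fix a vector $e$ with $e^\top Re=1$. On the plant with error $r$, consider three kinds of processes:
\begin{itemize}
\item[(A)] the closed loop with $u=u_0^*(y)$, for which $\cA=0$;
\item[(B)] a solution for the continuous feedback $u=u_0^*(y)+\sqrt{2a_3\omega(y)}\,e$, for which $\cA=a_3\omega$;
\item[(C)] any process with $J\leq V^*+c^2$.
\end{itemize}
We claim that each is localized and satisfies
\begin{equation}\label{eq:claim}
D\leq Kc,\qquad\int\|p\|\,\|r-r^\circ\|\dt\leq Kc^2.
\end{equation}
In cases (A) and (B), $\|\dot y-F(y)\|\leq K\sqrt c\,\|y\|$. Lemma~\ref{lem:tube}(i) keeps $y$ in $\T$ and gives exponential decay. This proves \eqref{eq:claim}, and \eqref{eq:pd} then gives $J\leq V_0^*+Kc$.

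In case (C), only the second bound in \eqref{eq:claim} is new. Let $\tau$ be the first time at which $\|y\|\leq c$. Before $\tau$, the integrand is at most $Kc^3\|y\|\leq Kc^2\|y\|^2$. Switching to $u_0^*$ at time $\tau$ would cost at most $2V_0^*(y(\tau))\leq Kc^2$ from then on. Near optimality therefore gives $\int_\tau^\infty l\dt\leq Kc^2$. After $\tau$, the integrand is at most $2\|p\|\rho\leq Kc\,l$. The claim follows.

By \eqref{eq:pd}, \eqref{eq:budget} and \eqref{eq:claim}, all three kinds satisfy
\[
J-V_0^*=\int\bigl[\cA+\omega\,\psi(\cA/\omega)\bigr]\dt+O(c^{3/2}),\qquad\int\omega\dt=W+O(c^{3/2}),
\]
where $\omega\,\psi(\cA/\omega)$ means zero when $y=0$. Case (A) gives $V-V_0^*=a_1W+O(c^{3/2})$. Case (B) gives $V^*-V_0^*\leq a_2W+Kc^{3/2}$. In case (C) we use \eqref{eq:psi} and pass to the limit, which gives
\[
V^*-V_0^*\geq a_2W+\kappa|D^*-a_3W|-Kc^{3/2}.
\]
The last two inequalities yield $V^*-V_0^*=a_2W+O(c^{3/2})$ and $D^*=a_3W+O(c^{3/2})$.
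\end{proof}

Since $W\geq c_1/K$, the remainders are $o(W)$ whenever $c_2=O(c_1)$. In that regime the vertices of $\Sigma$ give exact leading constants. The vertex $(1,-1,0)$ shows that $\sup_r(V-V^*)\sim2W$, and the vertex $(1,1,2)$ shows that $\sup_rD^*\sim2W$. By \eqref{eq:range}, these two extremes cannot occur together. The vertex $(1,1,0)$ shows that $\sup_r(V^*-V_0^*)\sim W$. Thus no controller, even one designed with knowledge of $r$, improves the leading term of the worst-case cost.

\subsection{Deviation under smooth mismatch}
The errors just constructed vary rapidly in $u$, so one may expect a smaller loss for uniformly smooth errors. Fix an integer $s\geq2$ and a number $M>0$, and let
\[
\cR_s=\{r\in\cR\cap\cC^s:\ \sup\|\nabla^sr\|\leq M\}.
\]
In this subsection the constants also depend on $s$ and $M$.

\begin{theorem}\label{thm:smooth}
Let Assumptions~\ref{as:data}, \ref{as:local} and \ref{as:affine} hold, and let $x\neq0$ be regular. For small $c$,
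\begin{equation}\label{eq:smooth}
\frac1K\,c_1^{2-2/s}\leq\sup_{r\in\cR_s}(V-V^*)\leq Kc^{2-2/s},
\end{equation}
and the same bounds hold for $D^*$ in place of $V-V^*$. Suppose in addition that, at some time $t_1>0$, a column of $g_0(\bar y(t_1))$ is not a multiple of $F(\bar y(t_1))$. Then the lower bounds hold even among errors that do not depend on $u$.
\end{theorem}
\begin{proof}
Put $h=c^{1/s}$ and $\ell=c/h=c^{1-1/s}$, so that $c\leq\ell\leq h\leq1$.

\emph{Upper bound.} We start with the classical Landau--Kolmogorov interpolation argument. Let $z=(y,u)$ and let $e$ be a unit vector. The Taylor polynomial of degree $s-1$ of $t\mapsto r(z+te)$ is bounded on $[0,h]$ by $c(\|z\|+h)+Mh^s$. By equivalence of norms on polynomials of this degree, its linear coefficient is at most $K/h$ times that bound. Hence
\[
\|\nabla r(z)\|\leq K\ell(1+\|z\|).
\]
It follows that $d(y)=r(y,u_0^*(y))$ is $K\ell$-Lipschitz on $\T$. We also have $\|r(y,u)-d(y)\|\leq K\ell\|v\|$ for $y\in\T$. For $\|v\|\leq1$ this follows from the derivative bound, and for $\|v\|\geq1$ it follows from $\|r\|\leq\rho$.

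Apply Lemma~\ref{lem:transport} with $G=F+d$ and $\phi=p^\top d$. By \eqref{eq:identity}, $\Phi=V-V_0^*$ on $\T$, and $\lip\Phi(y)\leq K\ell\|y\|$. A localized process has $\|\dot y-G(y)\|\leq K\|v\|$. So \eqref{eq:transport} and \eqref{eq:pd} give $|J-V-D|\leq K\ell\sqrt D$. Along a minimizing sequence this becomes
\begin{equation}\label{eq:selfbound}
(V-V^*)+D^*\leq K\ell\sqrt{D^*}.
\end{equation}
Both terms on the left are nonnegative, so both are at most $K\ell^2$. Inequality \eqref{eq:selfbound} also shows that a lower bound of order $\ell^2$ for $V-V^*$ implies one for $D^*$.

\emph{Lower bound.} The class $\cR_s$ grows with $c_2$, so we may assume $c_2=0$ and $c=c_1$. Given a continuous, compactly supported input variation $w(t)$, define
\[
\dot\eta=\nabla F(\bar y)\eta+g_0(\bar y)w,\quad\eta(0)=0,\qquad
\bar z=(\bar y,u_0^*(\bar y)),\qquad\zeta=(\eta,\nabla u_0^*(\bar y)\eta+w).
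\]
We choose $w$, a time $t_1>0$, and a $\cC^1$ function $b(y,u)$ with bounded and uniformly continuous gradient, such that
\begin{equation}\label{eq:phase}
b(\bar z(t))=0,\qquad\nabla b(\bar z(t))^\top\zeta(t)\geq1/K\qquad\text{for $t$ near $t_1$}.
\end{equation}
This is always possible: take $w(t_1)\neq0$, and let $b=w(t_1)^\top(u-u_0^*(y))$ near $\bar z(t_1)$.

Under the additional hypothesis, $b$ can be taken independent of $u$. Indeed, a variation $w$ concentrated just before $t_1$ makes $\eta(t_1)$ linearly independent of $F(\bar y(t_1))\neq0$. Straighten the curve $\bar y$ near $\bar y(t_1)$ by a $\cC^1$ change of coordinates. Then let $b$ be a transversal coordinate that increases along $\eta(t_1)$, multiplied by a cutoff.

Let $b_h$ be the mollification of $b$ at scale $h$. Then $|b_h-b|\leq Kh$ and $\|\nabla^jb_h\|\leq Kh^{1-j}$ for $1\leq j\leq s$. Moreover, $\nabla b_h\to\nabla b$ uniformly as $h\to0$.

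Put $\nu_1=\nu(\bar y(t_1))$. Choose a smooth $\chi_1\geq0$, positive at $\bar y(t_1)$, with compact support in $\T\setminus\{0\}$. We take this support so small that $\beta=\chi_1p^\top\nu_1$ is nonnegative and that \eqref{eq:phase} holds whenever $\bar y(t)$ lies in it. The latter is possible because $V_0^*$ decreases strictly along $\bar y$. Define
\[
r(y,u)=-\kappa c\,\chi_1(y)\arctan\bigl(b_h(y,u)/h\bigr)\nu_1.
\]
We have $\|r\|\leq K\kappa c\|y\|$ and $\|\nabla^sr\|\leq K\kappa ch^{-s}=K\kappa$, with $K$ independent of $\kappa$. So $r\in\cR_s$ for a small constant $\kappa>0$, which we now fix.

Let $\delta=\tau\ell$ with a fixed $\tau\in(0,1]$, and note that $c=o(\delta)$ as $c\to0$. Let $z_0=(y_0,u_0)$ and $z_\delta=(y_\delta,u_\delta)$ be the processes of the plant under $u=u_0^*(y)$ and $u=u_0^*(y)+\delta w(t)$, respectively. Choose $T$ beyond the support of $w$ such that $\bar y(T)$ lies in an open sublevel set of $y^\top Py$ that is contained in $\B$ and misses the support of $\chi_1$. Gronwall's inequality and differentiable dependence on parameters give, uniformly on $[0,T]$,
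\[
z_0=\bar z+O(c),\qquad z_\delta=\bar z+\delta\zeta+o(\delta).
\]
For small $c$, both trajectories therefore stay in $\T$ and avoid the support of $\chi_1$ after time $T$.

Let $J_\delta$ be the cost of $z_\delta$. We apply \eqref{eq:pd} to both processes and replace $\beta(y_0)$ and $\beta(y_\delta)$ by $\beta(\bar y)$. The replacement costs $O(c\delta)=o(\ell^2)$, and we obtain
\[
V-J_\delta\geq\kappa c\int_0^T\beta(\bar y)\Bigl[\arctan\frac{b_h(z_\delta)}h-\arctan\frac{b_h(z_0)}h\Bigr]\dt-K\delta^2-o(\ell^2).
\]
Consider the times at which $\beta(\bar y)>0$. By \eqref{eq:phase} and $\delta\leq h$, both arguments of the arctangent are bounded by $K$ there. In addition,
\[
b_h(z_\delta)-b_h(z_0)=\delta\,\nabla b(\bar z)^\top\zeta+o(\delta)\geq\delta/K.
\]
So the bracket is at least $\delta/(Kh)$ at those times. We conclude that
\[
V-V^*\geq V-J_\delta\geq\bigl(\tau/K-K\tau^2-o(1)\bigr)\ell^2,
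\]
with $K$ independent of $\tau$. A small fixed $\tau$ gives the lower bound in \eqref{eq:smooth}.
\end{proof}

When $c_2=O(c_1)$, a uniform bound on second derivatives thus leaves the worst-case loss of order $c$. No fixed bound on derivatives of a finite order $s$ restores the quadratic rate known for linear errors \cite{mania}.

\subsection{Removal of the regularity assumption}
For control-affine surrogates, Assumption~\ref{as:local} can be deduced from the data. The proof adapts a method of Cannarsa, Frankowska and Scarinci \cite{cfs}, who propagate a proximal subgradient along an optimal trajectory of a finite-horizon problem. Let $\D$ be the set of states $x$ with $V_0^*(x)<\infty$ all of whose nominal optimal trajectories stay in the interior of $\X$.

\begin{theorem}\label{thm:generic}
Let Assumptions~\ref{as:data} and \ref{as:affine} hold. Then $\D$ is open, and Assumption~\ref{as:local} holds on the largest open set $\Omega\subseteq\D$ on which $V_0^*$ is $\cC^2$. The regular states form an open set of full measure in $\D$. Hence Theorems~\ref{thm:main}(ii), \ref{thm:range} and \ref{thm:smooth} apply at almost every $x\in\D$.
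\end{theorem}
\begin{proof}
\emph{Step 1: A neighborhood of the origin.} Consider the $\cC^2$ Hamiltonian
\[
H(y,\lambda)=q(y)+\lambda^\top f_0(y)-\tfrac12\lambda^\top g_0(y)R^{-1}g_0(y)^\top\lambda.
\]
The linearization is stabilizable and $\nabla^2q(0)\succ0$. By the theorem of Lukes \cite{lukes}, there is a $\cC^2$ function $S$ near the origin with
\[
S(0)=0,\qquad\nabla S(0)=0,\qquad\nabla^2S(0)\succ0,\qquad H(y,\nabla S(y))=0.
\]
Let $\mathcal N$ be a small neighborhood of the origin of the form $\{S<S_1\}$, with closure in the interior of $\X$ and with $S=S_1$ on its boundary.

Along nominal processes in $\overline{\mathcal N}$ we have $\ddt S\geq-l$, with equality under $u=-R^{-1}g_0^\top\nabla S$. This feedback stays in $\mathcal N$ and costs $S(x)$ from $x\in\mathcal N$. Every trajectory of finite cost tends to zero. It therefore costs at least $S(x)$ if it stays in $\mathcal N$, and at least $S_1>S(x)$ if it leaves. Thus $V_0^*=S$ on $\mathcal N$, and $\mathcal N\subseteq\Omega$.

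\emph{Step 2: Semiconcavity.} Let $(y,u)$ be a nominal optimal process from $x\in\D$, and choose $T$ with $y(t)\in\mathcal N$ for $t\geq T$. For $t\in[0,T]$ and $\xi$ near $y(t)$, drive the surrogate from $\xi$ at time $t$ with the fixed input $u$. Let $U_t^+(\xi)$ be the cost over $[t,T]$ plus the value of $S$ at the endpoint. Then $U_t^+$ is $\cC^2$, and $U_t^+\geq V_0^*$ near $y(t)$ with equality at $y(t)$.

In particular, $V_0^*$ is finite near $x$ and upper semicontinuous at $x$. By Lemma~\ref{lem:compact}, the optimal trajectories from $x$ form a compact family in the uniform norm. The same lemma shows that optimal trajectories from nearby states are uniformly close to this family. Hence $\D$ is open.

It also follows that, for initial states near $x$, the optimal trajectories keep a common distance from $\partial\X$ and lie in a fixed compact subset of $\mathcal N$ after a common time $T$. Their inputs are bounded in $L^2$. The corresponding functions $U_0^+$ are therefore defined on balls of a common radius and have a common $\cC^2$ bound. So $V_0^*$ is locally semiconcave on $\D$, and in particular locally Lipschitz.

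The input $u$ is a local minimizer in $L^2$ of $\int_0^Tl\dt+S(y(T))$, with no active constraint. The first-order condition is $u=-R^{-1}g_0(y)^\top\lambda$, where $\lambda(t)=\nabla U_t^+(y(t))$ is the adjoint state. Consequently,
\begin{equation}\label{eq:ham}
\dot y=\partial_\lambda H,\qquad\dot\lambda=-\partial_yH,\qquad\lambda(T)=\nabla S(y(T)),
\end{equation}
and $H(y,\lambda)\equiv0$. If $V_0^*$ is differentiable at $x$, then $\nabla V_0^*(x)=\lambda(0)$. Thus $H(x,\nabla V_0^*(x))=0$ on $\Omega$. This is Assumption~\ref{as:local}, with $u_0^*=-R^{-1}g_0^\top\nabla V_0^*$.

\emph{Step 3: Propagation of a lower support.} Alexandrov's theorem states that a semiconcave function has a second-order Taylor expansion almost everywhere \cite{cs}. So for almost every $x\in\D$ there is a quadratic polynomial $U_0^-\leq V_0^*$ near $x$ with equality at $x$. Fix such an $x$.

Every optimal process from $x$ has $\lambda(0)=\nabla U_0^-(x)$, so by \eqref{eq:ham} there is only one. Call it $(y,u)$ and choose $T$ as in Step 2. By concatenation, its tail is the only optimal process from $y(t)$. In particular, $y(t)\in\D$.

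For $\xi$ near $y(t)$, drive the surrogate backward from $\xi$ at time $t$ with the input $u$. Let $U_t^-(\xi)$ be the value of $U_0^-$ at the resulting initial point, minus the cost over $[0,t]$. Dynamic programming gives
\begin{equation}\label{eq:squeeze}
U_t^-\leq V_0^*\leq U_t^+\quad\text{near }y(t),\qquad\text{with equalities at }y(t).
\end{equation}
The Hessians $\nabla^2U_t^\pm(y(t))$ are bounded uniformly in $t\in[0,T]$.

\emph{Step 4: Absence of conjugate points.} Let $(Y_t(\xi),\Lambda_t(\xi))$ solve the Hamiltonian system with terminal value $(\xi,\nabla S(\xi))$ at time $T$. These maps are $\cC^1$ near $\xi=y(T)$. Their Jacobians $Y_t'$ and $\Lambda_t'$ at that point are continuous in $t$ and have no common nonzero null vector.

Suppose that $Y_t'$ is invertible. Optimal trajectories from states near $y(t)$ are uniformly close to $y(t+\cdot)$, and they satisfy \eqref{eq:ham}. Hence $\nabla V_0^*=\Lambda_t\circ Y_t^{-1}$ at every point of differentiability near $y(t)$. Since $V_0^*$ is Lipschitz and the right-hand side is $\cC^1$, the function $V_0^*$ is $\cC^2$ near $y(t)$. Its Hessian at $y(t)$ is $\Lambda_t'(Y_t')^{-1}$, so \eqref{eq:squeeze} gives
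\[
\|\Lambda_t'e\|\leq K\|Y_t'e\|\qquad\text{for all }e\in\R^n,
\]
with $K$ independent of $t$. This inequality passes to limits in $t$, and it forces $Y_t'$ to be invertible.

The set of times at which $Y_t'$ is invertible is thus open and closed in $[0,T]$. It contains $T$, so it is the whole interval. Therefore $y$ stays in $\Omega$. Since $\lambda=\nabla V_0^*(y)$, it is the nominal closed-loop trajectory. It tends to zero, so $x$ is regular. Finally, every point of the set $\T$ in Lemma~\ref{lem:tube} is regular, so the regular states form an open set.
\end{proof}

\section{Exemplification in the LQR setting}\label{sec:lqr}
Let $\hat f(y,u)=\hat Ay+\hat Bu$ with $(\hat A,\hat B)$ stabilizable. Let $\U=\R^m$ and $l=\frac12(y^\top Qy+u^\top Ru)$ with $Q,R\succ0$. Let $P\succ0$ solve the nominal algebraic Riccati equation, and write $\|y\|_P^2=y^\top Py$. We take $\X$ to be a closed ball of this norm about the origin, and $\Omega$ its interior. Then $V_0^*=\frac12\|y\|_P^2$, and every state in $\Omega$ is regular. The errors $r$ may still be nonlinear.

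\subsection{Explicit constants}
The constants in Theorem~\ref{thm:main} can be bounded in terms of
\[
\gamma=c_1\|P^{-1}\|+c_2\|R^{-1}\hat B^\top\|,\qquad
\mu_0=\tfrac12\lambda_{\min}\bigl(P^{-1}QP^{-1}+\hat BR^{-1}\hat B^\top\bigr).
\]

\begin{corollary}
Suppose that $\sqrt2\gamma<\mu_0$. Then every open $\|\cdot\|_P$-ball about the origin with closure in $\Omega$ is a trapping region, and Theorem~\ref{thm:main}(i) applies with
\[
\sigma\leq\frac\gamma{\mu_0},\qquad\theta_\pm\leq\frac{\gamma\sqrt{\|P\|\|P^{-1}\|}}{\mu_0-\sqrt2\gamma}.
\]
\end{corollary}
\begin{proof}
Here $\rho_0$ is a norm with $\rho_0(y)\leq\gamma\|Py\|$, and $l_0(y)\geq\mu_0\|Py\|^2$. This gives the bound on $\sigma$ and shows that the balls are trapping.

Where it exists, the derivative of $\rho_0\nu$ in a direction $e$ is
\[
(\nabla\rho_0^\top e)\,\nu+\frac{\rho_0}{\|Py\|}\bigl(Pe-\nu\nu^\top Pe\bigr).
\]
This is a sum of two orthogonal vectors, each of norm at most $\gamma\|Pe\|$. Hence the difference $e=y-z$ of two solutions of \eqref{eq:delta} with the same sign satisfies
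\[
\tfrac12\ddt\|e\|_P^2\leq-(\mu_0-\sqrt2\gamma)\|Pe\|^2,\qquad\int\|Pe\|^2\dt\leq\frac{\|e(0)\|_P^2}{2(\mu_0-\sqrt2\gamma)}.
\]
The same estimates hold for $y$ and $z$ themselves. Moreover, $|\omega(y)-\omega(z)|\leq\gamma(\|Py\|+\|Pz\|)\|Pe\|$. The Cauchy--Schwarz inequality now gives
\[
\lip\Delta_\pm(x)\leq\frac{\gamma\|P\|^{1/2}\|x\|_P}{\mu_0-\sqrt2\gamma}.
\]
The result follows from $\|x\|_P\leq\|P^{-1}\|^{1/2}\|Px\|$.
\end{proof}

\subsection{An illustrative example}
A system with two time scales shows that the gap in \eqref{eq:compare} is unbounded. For $N\geq1$, let $\hat B$, $Q$ and $R$ be the $2\times2$ identity, and let
\[
\hat A=-\operatorname{diag}\bigl(0,\sqrt{N^2-1}\bigr),\qquad x=(1,N)^\top,\qquad c_1=c_2=c/2.
\]
We take $\X$ large enough to contain $x$ in its interior. Then $P=\operatorname{diag}(1,P_2)$ with $P_2=N-\sqrt{N^2-1}\in[1/(2N),1/N]$, and $\bar y(t)=(e^{-t},Ne^{-Nt})^\top$. Since $\|u_0^*(y)\|=\|Py\|\leq\|y\|$, formula \eqref{eq:W} gives
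\[
W\leq c\int(e^{-t}+e^{-Nt})(e^{-t}+Ne^{-Nt})\dt=2c.
\]
On the other hand, $C_{12}=c$, $V_0^*(x)\geq N/4$ and $\mathcal I_0\geq1/2$. By \eqref{eq:compare},
\[
\lim_{c\to0}\frac{\Delta V_{\max}}{\max\{E_+,E_-\}}\geq\sqrt{\frac N{32}}.
\]
For the upper bound in \eqref{eq:main3}, the corresponding limit equals one for every $N$.

\section{Conclusions}\label{sec:end}
At a regular initial state, the worst-case performance deviation is given by the error aligned with the nominal value gradient, up to a factor $1+O(c^2)$. For the control-affine surrogates of Assumption~\ref{as:affine}, almost every state in $\D$ is regular. At nonzero regular states of such surrogates, we also obtained the joint first-order range of the three optimality deviations and the sharp exponent $2-2/s$ for smooth errors.

These results have limits. The asymptotic constants depend on the initial state, and they may deteriorate near nonregular states, about which we make no claim. Sharpness refers to the classes $\cR$ and $\cR_s$, with no regularity imposed on the actual value function. Two natural next steps are the analysis of nonregular states and the exact leading constant in Theorem~\ref{thm:smooth}.

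\end{document}
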